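\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\med}{\mathrm{med}}

\title{Optimal worst-case rates of asymptotic regularity with error terms for nonexpansive mappings and resolvents of bounded order in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Suppose that a nonexpansive mapping, or the resolvents of order at most $1$ of an $m$-accretive operator, can be evaluated $n$ times with errors of norm at most $\delta$, and that a solution lies within distance $D\ge\delta$ of the starting point. We show that the smallest fixed point residual that can be guaranteed in all Banach spaces is $D/n+\delta\ln(2D/\delta)$, up to absolute constants. The upper bound is known. We prove the lower bound for all methods, including nonlinear, adaptive and randomized ones. It holds in finite-dimensional spaces that depend on $n$ and $D/\delta$, and for all values of the parameters in one separable reflexive space. It follows that nonincreasing error bounds $\delta_n$ allow a linear rate of asymptotic regularity in all Banach spaces if and only if $\delta_n=O(1/(n\ln n))$. In spaces $C(K)$ the logarithm can be removed.
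\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, $A:X\to 2^X$ an $m$-accretive operator that has a zero, and $f:X\to X$ a contraction. Firmino and Leu\c{s}tean \cite{FirLeu24} added error terms to the viscosity approximation method studied in \cite{XuAltAlzChe22} and analysed the resulting iteration
\begin{equation}\label{def-VAMe}
\mathrm{VAMe}\qquad x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n+e_n .
\end{equation}
Their hypotheses keep $(\lambda_n)$ bounded and make the errors summable. They obtained uniform rates, valid in every Banach space, for the convergence to $0$ of the residuals $\|x_n-J^A_{\lambda_m}x_n\|$. For particular parameters and errors of size $O(1/n^2)$, a lemma of Sabach and Shtern \cite{SabSht17} gave them \emph{linear rates}, that is, residuals $O(1/n)$. Related results for nonexpansive mappings appear in \cite{DumLeu26}.

How accurate must the evaluations be if \eqref{def-VAMe} may be replaced by any other procedure? Several upper bounds are available. In Euclidean spaces, the Halpern-type proximal point algorithm keeps a linear rate under errors $O(n^{-\beta})$ with $\beta>3/2$; see \cite{YanLanHouLiaToh26} and the references there. In normed spaces, the best bound that we know is due to Lee \cite[Theorem 2]{Lee26}. For a nonexpansive $T$ with a fixed point $z$, he proved that $n$ inexact steps of the dual Halpern iteration of \cite{YooKimSuhRyu24} give
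\begin{equation}\label{Lee-bound}
\|x_n-Tx_n\|\le \frac{8\|x_0-z\|}{n+4}+4\sum_{k=0}^{n-1}\frac{\|e_k\|}{n-k+2}.
\end{equation}
If $\|x_0-z\|\le D$ and $\|e_k\|\le\delta\le D$, and one uses at most $D/\delta$ steps, the residual is therefore at most a constant multiple of
\begin{equation}\label{def-Gamma}
\Gamma(n,D,\delta)=\frac Dn+\delta\ln\frac{2D}{\delta},\qquad \Gamma(n,D,0)=\frac Dn .
\end{equation}
The term $D/n$ is needed even without errors \cite{ConCom23,ParRyu22}. There are also lower bounds on the number of samples needed under unbiased random errors \cite{BraCon26,DiaGuzMar26}. These results do not decide whether the logarithm in \eqref{def-Gamma} can be avoided.

We prove that it cannot. Our first main result (Theorem~\ref{main-1}) concerns arbitrary methods that make $n$ evaluations, with errors at most $\delta$, of a nonexpansive mapping or of resolvents of order at most $1$. In a suitable finite-dimensional space, no such method can guarantee a residual below $\Gamma(n,D,\delta)/80$. The method may know the norm, use randomness, choose the orders adaptively and leave the linear span of the answers. The space depends on $n$ and $D/\delta$, but a single separable reflexive space serves for all $n$, $D$ and $\delta\le D$ (Corollary~\ref{one-space}). In that space, no prescribed number of evaluations guarantees a residual below $\frac1{80}\delta\ln(2D/\delta)$.

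The second main result (Theorem~\ref{main-2}) identifies the errors that are compatible with linear rates. For nonincreasing error bounds $(\delta_n)$, a linear rate can be reached in all Banach spaces if and only if $\delta_n=O(1/(n\ln n))$. When this condition fails, even a constant depending on the operator does not suffice. When it holds, a variant of \eqref{def-VAMe} with moving anchors has a linear rate and converges strongly in uniformly smooth spaces. Finally, we show that a nonlinear method reaches the residual $O(D/n+\delta)$ in spaces $C(K)$. Hence the lower bound could not have been proved in $\ell_\infty$, a standard source of worst-case examples in this subject.

The lower bound rests on two constructions. The first is a mapping that is nonexpansive up to an additive constant and moves every point by an amount proportional to the number of scales in its definition. At each scale it uses the intermediate value argument familiar from Goebel's work on minimal displacement \cite{Goe73}. The scales are tied together by averaging conditions, in the spirit of the space of Benyamini and Lindenstrauss \cite{BenLin72}. These conditions make the mapping close, on each compact set, to a true contraction. The second construction hides that contraction in a tree of finite-dimensional spaces, of which each evaluation uncovers only one level. Uncovering one level at a time is the classical idea behind resisting oracles and their randomized versions \cite{NemYud83,WooSre16}.

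\section{Preliminaries}

All spaces are real, $\N=\{0,1,2,\dots\}$ and $\N^*=\N\setminus\{0\}$. A mapping is nonexpansive if it is $1$-Lipschitz, and a $\kappa$-contraction if it is $\kappa$-Lipschitz with $\kappa<1$. The fixed point $w$ of a $\kappa$-contraction $S$ of a Banach space satisfies
\begin{equation}\label{contraction}
\|x-w\|\le\frac{\|x-Sx\|}{1-\kappa}\qquad\text{for all }x.
\end{equation}
For $l\le u$ we write $\med(l,a,u)=\max\{l,\min\{a,u\}\}$, and we apply this operation pointwise to functions. It is nonexpansive in $(l,a,u)$ for the maximum norm.

An operator $A:X\to2^X$ is \emph{$m$-accretive} if, for all $\lambda>0$, the operator $\Id+\lambda A$ is onto and $\|x-y\|\le\|x-y+\lambda(u-v)\|$ whenever $u\in Ax$ and $v\in Ay$. Its resolvent of order $\lambda$ is the nonexpansive mapping $J^A_\lambda=(\Id+\lambda A)^{-1}:X\to X$. The fixed points of $J^A_\lambda$ are the zeros of $A$. By \cite[Lemma 2.1]{FirLeu24},
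\begin{equation}\label{orders}
\|x-J^A_\gamma x\|\le\max\{2,\gamma/\lambda\}\,\|x-J^A_\lambda x\|\qquad\text{for all }\gamma,\lambda>0 .
\end{equation}

\begin{lemma}\label{I-T}
Let $T$ be a nonexpansive self-mapping of a Banach space $X$. Then $A=\Id-T$ is $m$-accretive, and the following hold for all $x\in X$.
\begin{enumerate}
\item[(i)] $J^A_\lambda x$ is the fixed point of the contraction $w\mapsto (x+\lambda Tw)/(1+\lambda)$.
\item[(ii)] If $w=J^A_1x$, then $\|w-Tw\|=\|x-w\|$ and $\|x-Tx\|\le3\|x-w\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|x-y+\lambda(Ax-Ay)\|\ge(1+\lambda)\|x-y\|-\lambda\|Tx-Ty\|\ge\|x-y\|$. The equation $w+\lambda Aw=x$ is the fixed point equation in (i), so it has a solution. For $\lambda=1$ it reads $x-w=w-Tw$. Now (ii) follows from $\|x-Tx\|\le\|w-Tw\|+2\|x-w\|$.
\end{proof}

\section{Quantitative notions and lemmas}

A \emph{problem} on a Banach space $X$ is a family $(R_\lambda)_{\lambda\in(0,1]}$ of one of two kinds:
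\begin{enumerate}
\item a \emph{mapping problem}, where $R_\lambda=T$ for a nonexpansive $T:X\to X$;
\item a \emph{resolvent problem}, where $R_\lambda=J^A_\lambda$ for an $m$-accretive operator $A$.
\end{enumerate}
The problem has \emph{size $D$} if $R_1$ has a fixed point of norm at most $D$. The \emph{residual} of a point $y$ is $\res(y)=\|y-R_1y\|$. Every nonexpansive $T$ \emph{generates} one problem of each kind, the second with $A=\Id-T$.

An \emph{oracle with tolerances $(\delta_k)_{k\in\N}$} is a sequence of mappings $O_k:(0,1]\times X\to X$ such that $\|O_k(\lambda,x)-R_\lambda x\|\le\delta_k$ for all $\lambda$ and $x$. If $\delta_k=\delta$ for all $k$, we call it a \emph{$\delta$-oracle}.

A \emph{method} draws a random seed. For $k=0,1,\dots$ it then produces an \emph{output} $y_k\in X$ and a \emph{query} $(\lambda_k,x_k)\in(0,1]\times X$, and it receives the \emph{answer} $O_k(\lambda_k,x_k)$. The output and the query are arbitrary functions of the seed and of the $k$ previous answers. Thus $y_n$ is the output after $n$ evaluations. These functions may depend on $X$, $D$, the tolerances and the intended number of evaluations. The method is \emph{deterministic} if it ignores the seed. Probabilities will occur only in separable spaces, where methods and oracles are understood to be measurable. For mapping problems we omit $\lambda$.

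As in \cite{FirLeu24}, $\Phi:\N\to\N$ is a \emph{rate of $R_1$-asymptotic regularity} of $(y_n)$ if $\res(y_n)\le\frac1{k+1}$ whenever $n\ge\Phi(k)$. A linear such rate exists exactly when $\res(y_n)=O(1/n)$.

\begin{remark}
Any other upper bound $\Lambda$ on the orders reduces to $1$ on replacing $A$ by $\Lambda A$. By \eqref{orders}, measuring the residual with another fixed order changes it by a bounded factor. Some bound on the orders is necessary. Indeed, for a problem of size $D$, the point $w=J^A_\lambda0$ satisfies $\|w\|\le2D$ and $w=J^A_1(w-w/\lambda)$. So one evaluation of order $\lambda$ with error at most $\delta$ gives a residual of at most $2D/\lambda+2\delta$.
\end{remark}

Let $n\in\N^*$, $D,r>0$, $\delta\ge0$ and $p\in(0,1)$. We call $X$ \emph{$(n,D,\delta,r,p)$-hard} if the following holds for each kind of problem. There is a finite family of nonexpansive mappings $T^\tau:X\to X$, generating problems of size $D$, and there are $\delta$-oracles for these problems, such that every method satisfies
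$$\mathbb P\big(\res(y_n)\ge r\big)\ge1-p$$
when $\tau$ is uniformly distributed and independent of the seed.

By averaging, for each method there is then a single $\tau$ for which the same inequality holds. Hardness is preserved when $D$ or $\delta$ increases or $r$ decreases. It is also preserved when $D,\delta,r$ are multiplied by the same $c>0$, as one sees on replacing $T^\tau$ by $cT^\tau(\cdot/c)$.

\subsection{A lemma on moving anchors}

The estimate \eqref{anchor-res} below has the form of \eqref{Lee-bound}, with larger constants, and we do not claim it as new. The scheme is a version of recursive regularization \cite{All18,CheLuo24,DiaGuzMar26}. We give a proof because we also need \eqref{anchor-dist}.

\begin{lemma}\label{anchor}
Let $N\in\N^*$ and let $S$ be an $\frac{N+1}{N+4}$-contraction of a Banach space $X$, with fixed point $w$. Given $x_0,e_0,\dots,e_{N-1}\in X$, put $S_{-1}=S$ and, for $0\le k<N$,
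\begin{equation}\label{scheme}
b_k=\frac3{(N-k+1)(N-k+3)},\qquad S_kx=b_kx_k+(1-b_k)S_{k-1}x,\qquad x_{k+1}=S_kx_k+e_k .
\end{equation}
Then
\begin{align}
\|x_N-Sx_N\|&\le\frac{15\|x_0-w\|}{N+3}+15\sum_{k=0}^{N-1}\frac{\|e_k\|}{N-k+2},\label{anchor-res}\\
\|x_N-w\|&\le\frac{N+6}{2N+6}\,\|x_0-w\|+\sum_{k=0}^{N-1}\|e_k\|.\label{anchor-dist}
\end{align}
\end{lemma}
\begin{proof}
Write $m=N-k$. Since $1-b_k=\frac{m(m+4)}{(m+1)(m+3)}$, induction shows that $S_k$ is an $\frac m{m+3}$-contraction. Let $w_k$ be its fixed point, so that $w_{-1}=w$. For $0\le k\le N$ put $d_k=\|x_k-w_{k-1}\|$ and $B_k=b_kd_k$, where $b_N=1$. By \eqref{contraction}, for $k<N$,
\begin{equation}\label{move}
\|w_k-w_{k-1}\|\le\frac{m+3}3\,b_kd_k=\frac{d_k}{m+1},\qquad\text{hence}\qquad \|x_k-w_k\|\le\frac{m+2}{m+1}\,d_k .
\end{equation}
Therefore $d_{k+1}\le\frac{m(m+2)}{(m+1)(m+3)}d_k+\|e_k\|$, that is,
\begin{equation}\label{B-rec}
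B_{k+1}\le B_k+\frac{3\|e_k\|}{m(m+2)} .
\end{equation}

Let $\pi_k=\prod_{j=0}^k(1-b_j)=\frac m{m+3}\cdot\frac{N+4}{N+1}$ and $\pi_{-1}=1$. By induction on $k$,
$$\frac{x-S_kx}{\pi_k}=x-Sx+\sum_{j=0}^k\frac{b_j}{\pi_j}(x-x_j),\qquad\text{so}\qquad Sw_k-w_k=\sum_{j=0}^k\frac{b_j}{\pi_j}(w_k-x_j).$$
Moreover, $b_k/\pi_k\le\frac3{m(m+1)}$ and $\sum_{j<k}b_j/\pi_j=1/\pi_{k-1}-1\le\frac3{m+1}$. With \eqref{move}, this gives
$$\|Sw_k-w_k\|-\|Sw_{k-1}-w_{k-1}\|\le\frac{3(m+2)d_k}{m(m+1)^2}+\frac{3d_k}{(m+1)^2}=\Big(2+\frac6m\Big)B_k .$$
Since $\|x_N-Sx_N\|\le2d_N+\|Sw_{N-1}-w_{N-1}\|$, summing this inequality and the first one in \eqref{move} yields
$$\|x_N-Sx_N\|\le2B_N+\sum_{k=0}^{N-1}\Big(2+\frac6{N-k}\Big)B_k,\qquad \|x_N-w\|\le\sum_{k=0}^N\frac{N-k+3}3\,B_k .$$
Let $0\le M\le N$. In the first bound, the coefficients of $B_{N-M},\dots,B_N$ add up to at most $5(M+1)$, because $\sum_{i=1}^M1/i\le(M+1)/2$. In the second they add up to $(M+1)(M+6)/6$. Now apply \eqref{B-rec}, using $M=N$ for the contribution of $B_0=\frac{3\|x_0-w\|}{(N+1)(N+3)}$ and $M=m-1$ for that of $e_k$. The resulting coefficients of $\|e_k\|$ are $\frac{15}{m+2}$ and $\frac{m+5}{2m+4}\le1$, and both estimates follow.
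\end{proof}

The mapping $S_k$ is $\pi_kS$ plus a known vector, and $\pi_k\le1$. So each step of \eqref{scheme} uses one evaluation of $S$, and $\|e_k\|$ is at most the error of that evaluation. We shall also use
\begin{equation}\label{harmonic}
\sum_{k=0}^{N-1}\frac1{N-k+2}\le\ln\frac{N+2}2 .
\end{equation}

\subsection{Two elementary lower bounds}

The next lemma adapts the usual chain argument to randomized methods and to resolvents of variable order.

\begin{lemma}\label{chain}
Let $n\in\N^*$, $0<\delta\le D$ and $p\in(0,1)$.
\begin{enumerate}
\item[(i)] Some space $\ell_\infty^d$ is $(n,D,0,\frac D{2n+2},p)$-hard.
\item[(ii)] Some space $\ell_\infty^d$ is $(n,D,\delta,\frac\delta2,p)$-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ and $N,M\in\N^*$, and give the $N\times M$ matrices the maximum norm. For a matrix $\tau$ of signs, put $h_0(x)=(2N+1)\varepsilon$ and, for $1\le i\le N$,
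$$h_i(x)=\min_j\tau_{ij}x_{ij},\qquad (Sx)_{ij}=\tau_{ij}\max\{h_{i-1}(x)-\varepsilon,0\},\qquad T^\tau x=\med(x-\varepsilon,Sx,x+\varepsilon).$$
The mapping $T=T^\tau$ is nonexpansive. It fixes the point $x_{ij}=\tau_{ij}(2N+1-i)\varepsilon$, whose norm is $2N\varepsilon$. Let $A=\Id-T$. Since $\|Ax\|\le\varepsilon$ for all $x$, we have $\|J^A_\lambda x-x\|\le\varepsilon$ for $\lambda\le1$.

We claim that, for both kinds of problem,
\begin{equation}\label{chain-res}
h_N(y)\le0\quad\Longrightarrow\quad\res(y)\ge\varepsilon .
\end{equation}
Take $w=y$ or $w=J^A_1y$, according to the kind. Then $\res(y)=\|w-Tw\|$ and $h_N(w)\le\varepsilon$. If $\|w-Tw\|<\varepsilon$, then $Tw=Sw$, so $h_i(w)>h_{i-1}(w)-2\varepsilon$ for all $i$. This gives $h_N(w)>\varepsilon$, a contradiction.

(i) Take $N=n+1$, $\varepsilon=D/(2N)$ and exact oracles. Define $T_k$ like $T$, but with the rows of $S$ after row $k+1$ replaced by $0$. It is nonexpansive and depends only on the first $k+1$ rows of $\tau$. Suppose that $h_i(x)\le0$ for all $i>k$. Then $Tw=T_kw$ whenever $\|w-x\|\le\varepsilon$. Hence $T$ and $T_k$ have the same value at $x$, and so do the corresponding resolvents of order at most $1$.

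Run a method while answering query $k$ according to $T_k$. In this run, the query point $x_k$ depends only on the seed and the first $k$ rows of $\tau$, and $y_n$ depends only on the seed and the first $n$ rows. So each of the events $h_i(x_k)>0$, where $k<n$ and $i>k$, has probability at most $2^{-M}$, as does $h_N(y_n)>0$. If none of them occurs, the run is the true run and \eqref{chain-res} applies. It suffices to choose $M$ with $N^22^{-M}\le p$.

(ii) Take $N=1$, $\varepsilon=\delta/2$ and $O_k(\lambda,x)=x$. This is a $\delta$-oracle, and $y_n$ is independent of $\tau$. Choose $M$ with $2^{-M}\le p$ and apply \eqref{chain-res}.
\end{proof}

\section{An almost nonexpansive mapping with large displacement}\label{construction}

In this section $L\in\N^*$ is fixed, and
$$\eta=4^{-L},\qquad \eta_s=4^{s-1}\eta\quad(1\le s\le L).$$
Let $\Omega$ be the disjoint union of the cubes $[0,1]^s$, $1\le s\le L$. An element of $C(\Omega)$ is a tuple $F=(F_1,\dots,F_L)$ of continuous functions $F_s(t_1,\dots,t_s)$, and $\|F\|=\max_s\|F_s\|_\infty$. For $j\le s$, we regard functions of $(t_1,\dots,t_j)$ as functions on $[0,1]^s$. Define
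$$M_0(F)=0,\qquad M_s(F)=\frac{M_{s-1}(F)+F_s}2,\qquad \Delta_s(F)=M_s(F)-M_{s-1}(F)=\frac{F_s-M_{s-1}(F)}2 .$$
Then $|M_s(F)|\le\|F\|$, and
\begin{equation}\label{coordinates}
M_s(F)=\sum_{i\le s}2^{i-s-1}F_i,\qquad \Delta_s(F)=\frac{F_s}2-\sum_{i<s}2^{i-s-1}F_i,\qquad F_s=2\Delta_s(F)+\sum_{j<s}\Delta_j(F).
\end{equation}
In particular, $F\mapsto(\Delta_1(F),\dots,\Delta_L(F))$ is a linear bijection of $C(\Omega)$. We work in the closed subspace
$$Y=\{F\in C(\Omega)\mid \text{for every }s,\ \Delta_s(F)\text{ vanishes wherever }t_s\in\{0,1\}\}.$$

Let $\psi(v)=\med(0,2v,1)-v$ for $v\in\R$. This function is $1$-Lipschitz, and
$$\psi(0)=\psi(1)=0,\qquad\psi(1/2)=1/2,\qquad 0\le\psi(v)+v\le1 .$$
Put $g_s(F)=\psi\big(t_s+\eta_s\Delta_s(F)\big)$, and define continuous mappings $U,V:C(\Omega)\to C(\Omega)$ by
\begin{align*}
(UF)_s&=F_s+2g_s(F)+\sum_{j<s}g_j(F),\\
(VF)_s&=F_s-2\eta_s\Delta_s(F)+\sum_{j<s}g_j(F).
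\end{align*}

\begin{lemma}\label{U-lemma}$\,$
\begin{enumerate}
\item[(i)] For all $F\in Y$ we have $UF\in Y$ and $\|UF-F\|\ge L/2$.
\item[(ii)] For all $F\in C(\Omega)$ we have $\|UF-VF\|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v_s=t_s+\eta_s\Delta_s(F)$.

(i) By \eqref{coordinates}, $\Delta_s(UF-F)=g_s(F)=\psi(v_s)$. If $F\in Y$ and $t_s\in\{0,1\}$, then $v_s=t_s$ and $\psi(v_s)=0$. Hence $UF\in Y$.

For fixed $t_1,\dots,t_{s-1}$, the continuous function $v_s$ goes from $0$ to $1$ as $t_s$ does. We can therefore choose $t_1,t_2,\dots,t_L$ in this order so that $v_s=1/2$ for every $s$. At this point,
$$\|UF-F\|\ge M_L(UF-F)=\sum_{s=1}^L\psi(v_s)=\frac L2 .$$

(ii) We have $(UF-VF)_s=2\big(\psi(v_s)+v_s-t_s\big)\in[-2,2]$.
\end{proof}

The $L$ scales thus add up in the displacement of $U$. The next proposition shows that they do not add up in its failure to be nonexpansive: at level $s$, the averaging term of $V$ absorbs the expansion caused by all the preceding levels.

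\begin{proposition}\label{V-prop}
The mapping $V$ is a $(1-\eta)$-contraction of $C(\Omega)$, and $\|V0\|\le L/2$. Moreover, $V$ maps the closed ball of radius $4^L/2$ about $0$ into itself.
\end{proposition}
\begin{proof}
Let $F,F'\in C(\Omega)$ and $H=F-F'$. Fix $s$ and a point of $[0,1]^s$, at which all functions below are evaluated. Since $\psi$ is $1$-Lipschitz, there are numbers $\beta_j$ with $|\beta_j|\le\eta_j=4^{j-s}\eta_s$ such that $g_j(F)-g_j(F')=\beta_j\Delta_j(H)$ for $j<s$. Hence
\begin{equation}\label{linear-form}
(VF-VF')_s=(1-\eta_s)H_s+\eta_sM_{s-1}(H)+\sum_{j<s}\beta_j\Delta_j(H).
\end{equation}
Keep the $\beta_j$ fixed and use \eqref{coordinates} to write the right-hand side as a linear form $\sum_{i\le s}c_iH_i$. Then $c_s=1-\eta_s>0$ and, for $i<s$,
$$c_i\ge2^{i-s}\eta_s-\sum_{j=i}^{s-1}2^{i-j-1}4^{j-s}\eta_s=2^{i-s}\eta_s\Big(1-\sum_{j=i}^{s-1}2^{j-s-1}\Big)>0 .$$
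To find the sum of the coefficients, put $H_1=\dots=H_s=1$ in the linear form. Then $M_{s-1}$ becomes $1-2^{1-s}$ and $\Delta_j$ becomes $2^{-j}$, so
$$\sum_{i\le s}c_i=1-2^{1-s}\eta_s+\sum_{j<s}2^{-j}\beta_j\le1-2^{1-s}\eta_s+2^{-s}\eta_s\sum_{j<s}2^{j-s}\le1-2^{s-2}\eta .$$
For $s\ge2$ this is at most $1-\eta$, and for $s=1$ the sum equals $1-\eta$. As the coefficients are positive, $V$ is a $(1-\eta)$-contraction.

Next, $g_j(0)=\psi(t_j)\in[0,1/2]$, so $|(V0)_s|\le(s-1)/2\le L/2$. If $\|F\|\le4^L/2=1/(2\eta)$, the estimate above with $F'=0$ gives
$$|(VF)_s|\le\frac{1-2^{s-2}\eta}{2\eta}+\frac{s-1}2\le\frac1{2\eta},$$
because $s-1\le2^{s-2}$.
\end{proof}

The contraction $V$ need not map $Y$ into $Y$. The following operators repair this, and they do so at little cost on any given compact set.

\begin{lemma}\label{Q-lemma}
There are linear operators $Q_k:C(\Omega)\to Y$, $k\in\N^*$, of finite rank and norm at most $1$, such that $Q_k(C(\Omega))=Q_k(Y)$ and, for all $F\in Y$,
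$$Q_kQ_lF=Q_{\min\{k,l\}}F,\qquad\lim_{k\to\infty}Q_kF=F .$$
\end{lemma}
\begin{proof}
Consider the grid of mesh $2^{-k}$ in each cube. Call a continuous function piecewise multilinear if, on each cell of the grid, it is affine in each variable. Such a function is determined by its grid values, which can be prescribed freely, and all its values are convex combinations of them.

Define $\widehat F=Q_kF$ by recursion on $s$. Let $\widehat F_s$ be the piecewise multilinear function whose value at a grid point $t\in[0,1]^s$ is
$$\widehat F_s(t)=\begin{cases}F_s(t)&\text{if }0<t_s<1,\\ M_{s-1}(\widehat F)(t)&\text{if }t_s\in\{0,1\}.\end{cases}$$
The operator $Q_k$ is linear and of finite rank, and induction on $s$ gives $|\widehat F_s|\le\|F\|$. On the faces $t_s\in\{0,1\}$, the functions $\widehat F_s$ and $M_{s-1}(\widehat F)$ are piecewise multilinear and agree on the grid, so they coincide. Hence $\widehat F\in Y$.

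If $F\in Y$, induction on $s$ shows that $\widehat F_s=F_s$ at all grid points. So on $Y$ the operator $Q_k$ is ordinary piecewise multilinear interpolation. In particular, it fixes every element of $Q_k(C(\Omega))$. The remaining assertions follow because the grids are nested and $F$ is uniformly continuous.
\end{proof}

\section{Optimal rates of asymptotic regularity with error terms}

We first turn the mappings of Section~\ref{construction} into a lower bound for all methods. The true problem is built from $V$, while the oracle imitates $U$.

\begin{proposition}\label{log-hard}
Let $L\ge8$ be an integer, $n\in\N^*$ and $p\in(0,1)$. Then there is a finite-dimensional normed space that is $\big(n,\frac{4^L}2,4,\frac{L-7}6,p\big)$-hard. The mappings $T^\tau$ can be taken to be $(1-4^{-L}/2)$-contractions.
\end{proposition}
\begin{proof}
We use the notation of Section~\ref{construction} and put
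$$\rho_1=L/\eta,\qquad\rho_2=\rho_1e^{2/\eta},\qquad l=\lceil\log_2\rho_2\rceil,\qquad N=nl+1,\qquad m=\lceil4\rho_2N/p\rceil .$$

\emph{Step 1: finite-dimensional subspaces.} The operators $Q_k$ have norm at most $1$, so they converge to the identity uniformly on compact subsets of $Y$. The mapping $U$ sends closed balls of finite-dimensional subspaces of $Y$ to compact subsets of $Y$. We can therefore choose $1=k_0<k_1<\cdots$, depending only on $L$, such that the operators $\Pi_i=Q_{k_i}$ and their ranges $Y_i$ satisfy
\begin{equation}\label{levels}
\|\Pi_jUy-Uy\|\le\frac14\qquad\text{whenever } j>i,\ y\in Y_i\text{ and }\|y\|\le\rho_2 .
\end{equation}
Let $W_0=Y_0$ and $W_i=(\Pi_i-\Pi_{i-1})(Y)$ for $i\ge1$. By Lemma~\ref{Q-lemma}, $Y_N=W_0\oplus\dots\oplus W_N$, and on $Y_N$ the operator $\Pi_i$ keeps the components in $W_0,\dots,W_i$.

\emph{Step 2: the space.} Consider the tree of words of length at most $N$ over $\{1,\dots,m\}$. Attach a copy of $W_i$ to each word of length $i$, and let $Z$ be the direct sum of all these copies. For a word $\tau$ of length $N$, let $\tau|i$ be its prefix of length $i$. Define two linear mappings:
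\begin{itemize}
\item $I_\tau:Y_N\to Z$ places the $W_i$-component at the word $\tau|i$, for $0\le i\le N$;
\item $P_\tau:Z\to Y_N$ adds up the components at $\tau|0,\dots,\tau|N$.
\end{itemize}
If the longest common prefix of $\tau$ and $\sigma$ has length $c$, then
\begin{equation}\label{prefix}
P_\tau I_\sigma=\Pi_c\quad\text{on }Y_N .
\end{equation}
The ranges of the $I_\sigma$ span $Z$, so we may give $Z$ the quotient norm
$$\|z\|=\min\Big\{\sum_\sigma\|y_\sigma\| \Bigm| z=\sum_\sigma I_\sigma y_\sigma,\ y_\sigma\in Y_N\Big\}.$$
Then $\|I_\tau\|\le1$. By \eqref{prefix}, $\|P_\tau\|\le1$ and $P_\tau I_\tau=\Id$.

Let $0\le i<N$. We call $z\in Z$ \emph{$i$-blind} for $\tau$ if
$$\|z\|\ge\rho_2\qquad\text{or}\qquad\|P_\tau z-\Pi_iP_\tau z\|\le\frac12 .$$
Fix $z$ and $\tau|i$, and let the other letters of $\tau$ be independent and uniformly distributed. By \eqref{prefix}, the operator $(\Id-\Pi_i)P_\tau I_\sigma$ has norm at most $2$, and it vanishes unless $\tau_{i+1}=\sigma_{i+1}$. The latter event has probability $1/m$. Using an optimal representation of $z$, we get $\mathbb E\|P_\tau z-\Pi_iP_\tau z\|\le2\|z\|/m$. Markov's inequality now gives
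\begin{equation}\label{blind-prob}
\mathbb P(z\text{ is not $i$-blind for }\tau)\le\frac{4\rho_2}m\le\frac pN .
\end{equation}

\emph{Step 3: the mappings.} For $z\in Z$ put $\rho(z)=\max\{\rho_1,\|z\|\}$, and define
$$\varphi(z)=\max\Big\{0,\,1-\frac\eta2\ln\frac{\rho(z)}{\rho_1}\Big\},\qquad B^\tau=I_\tau\Pi_NVP_\tau,\qquad T^\tau z=\varphi(z)B^\tau z .$$
The factor $\varphi$ prevents very large queries from revealing $\tau$. It equals $1$ if $\|z\|\le\rho_1$ and $0$ if $\|z\|\ge\rho_2$. By Proposition~\ref{V-prop}, $B^\tau$ is a $(1-\eta)$-contraction, and
\begin{equation}\label{B-growth}
\|B^\tau z\|\le(1-\eta)\|z\|+\frac L2\le\rho(z)-\frac L2 .
\end{equation}
If $\|z'\|\le\|z\|$, then $|\varphi(z)-\varphi(z')|\le\frac\eta2\|z-z'\|/\rho(z')$. Hence
$$\|T^\tau z-T^\tau z'\|\le\|B^\tau z-B^\tau z'\|+|\varphi(z)-\varphi(z')|\,\|B^\tau z'\|\le\Big(1-\frac\eta2\Big)\|z-z'\| .$$
By Proposition~\ref{V-prop}, the contraction $T^\tau$ preserves the closed ball of radius $4^L/2$ about $0$, so its fixed point lies in that ball. By \eqref{B-growth}, we also have $\|T^\tau z\|\le\rho_2$ for all $z$.

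\emph{Step 4: blind points.} For $0\le i<N$ let
$$G^\tau_i(z)=\varphi(z)\,I_\tau\Pi_{i+1}U\Pi_iP_\tau z .$$
This mapping depends on $\tau$ only through $\tau|(i+1)$. We claim that every $i$-blind point $z$ satisfies
\begin{equation}\label{blind}
\|G^\tau_i(z)-T^\tau z\|\le3\qquad\text{and}\qquad\|z-T^\tau z\|\ge\frac{L-7}2 .
\end{equation}
If $\|z\|\ge\rho_2$, the first inequality is trivial. If $\|z\|\ge\rho_1$, the second follows from \eqref{B-growth}. So let $\|z\|<\rho_2$ and put $y=\Pi_iP_\tau z$. Then $y\in Y_i$, $\|y\|\le\rho_2$ and $\|P_\tau z-y\|\le1/2$. Proposition~\ref{V-prop}, Lemma~\ref{U-lemma}(ii) and \eqref{levels} give
\begin{equation}\label{compare}
\|\Pi_NVP_\tau z-Uy\|\le\|VP_\tau z-Vy\|+\|Vy-Uy\|+\|\Pi_NUy-Uy\|\le\frac12+2+\frac14=\frac{11}4 .
\end{equation}
Since $\|Uy-\Pi_{i+1}Uy\|\le1/4$, the first inequality in \eqref{blind} follows. If $\|z\|<\rho_1$, then $\varphi(z)=1$. Applying $P_\tau$ and using \eqref{compare} and Lemma~\ref{U-lemma}(i), we obtain
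$$\|z-T^\tau z\|\ge\|P_\tau z-\Pi_NVP_\tau z\|\ge\|y-Uy\|-\frac12-\frac{11}4\ge\frac{L-7}2 .$$
This proves the claim.

\emph{Step 5: mapping problems.} For $i<nl$, let $O^\tau_i(z)=G^\tau_i(z)$ if $z$ is $i$-blind for $\tau$. In all other cases let $O^\tau_i(z)=T^\tau z$. By \eqref{blind}, this is a $3$-oracle for $T^\tau$.

Take any method, and run it with query $i$ answered by $G^\tau_i$. Let $z_0,\dots,z_{nl-1}$ be the queries in this run, and let $z_{nl}$ be the output after $nl$ evaluations. By induction, $z_i$ is a function of the seed and of $\tau|i$. By \eqref{blind-prob}, with probability at least $1-p$ the point $z_i$ is $i$-blind for every $i\le nl$. On this event, the run coincides with the run against $O^\tau$, and
\begin{equation}\label{output}
\|z_{nl}-T^\tau z_{nl}\|\ge\frac{L-7}2 .
\end{equation}
A method may stop updating its output after $n$ evaluations. So this proves the proposition for mapping problems.

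\emph{Step 6: resolvent problems.} Let $A=\Id-T^\tau$. The answer to a query $(\lambda,x)$ with number $k$ is the point $w_l$, where
$$w_0=\frac x{1+\lambda},\qquad w_{j+1}=\frac{x+\lambda O^\tau_{kl+j}(w_j)}{1+\lambda}\quad(0\le j<l).$$
Since $\lambda/(1+\lambda)\le1/2$, Lemma~\ref{I-T}(i) gives
$$\|w_0-J^A_\lambda x\|\le\rho_2,\qquad\|w_{j+1}-J^A_\lambda x\|\le\tfrac12\big(\|w_j-J^A_\lambda x\|+3\big).$$
Hence $\|w_l-J^A_\lambda x\|\le3+2^{-l}\rho_2\le4$, and we have defined a $4$-oracle. A method that uses it $n$ times amounts to a method that uses $O^\tau$ exactly $nl$ times. By \eqref{output} and Lemma~\ref{I-T}(ii), its output satisfies $\|y_n-J^A_1y_n\|\ge(L-7)/6$ with probability at least $1-p$.
\end{proof}

We can now state the first main result. The function $\Gamma$ was defined in \eqref{def-Gamma}. The new assertion is (i); assertion (ii) also follows from \eqref{Lee-bound}.

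\begin{theorem}\label{main-1}
Let $n\in\N^*$, $D>0$ and $0\le\delta\le D$.
\begin{enumerate}
\item[(i)] For every $p\in(0,1)$ there is a finite-dimensional normed space that is $(n,D,\delta,\Gamma(n,D,\delta)/80,p)$-hard. Thus, for every method on this space and each kind of problem, there are a problem of size $D$ and a $\delta$-oracle for which
$$\res(y_n)\ge\frac1{80}\,\Gamma(n,D,\delta)\qquad\text{with probability at least }1-p .$$
\item[(ii)] On every Banach space there is a deterministic method that satisfies
$$\res(y_n)\le80\,\Gamma(n,D,\delta)$$
for all problems of size $D$ and all $\delta$-oracles.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemma~\ref{chain}(i) gives a hard space with $r=D/(4n)$. This settles the case $\delta=0$.

Let $\delta>0$ and $t=\log_4(2D/\delta)$. If $t<14$, Lemma~\ref{chain}(ii) gives a hard space with $r=\delta/2\ge\delta t/48$. If $t\ge14$, apply Proposition~\ref{log-hard} with $L=\lfloor t\rfloor+1$ and rescale by $\delta/4$. The tolerance becomes $\delta$, the size becomes $4^L\delta/8\le D$, and $r=(L-7)\delta/24\ge\delta t/48$. Since $48\ln4<67$, one of the spaces found is hard with
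$$r=\max\Big\{\frac D{4n},\ \frac\delta{67}\ln\frac{2D}\delta\Big\}\ge\frac{\Gamma(n,D,\delta)}{71}.$$

(ii) Let $T=R_1$, and let $z$ be a fixed point of $T$ with $\|z\|\le D$. Put $N=\min\{n,\lfloor D/\delta\rfloor\}$, with $N=n$ if $\delta=0$, and put $a=3/(N+4)$. Run \eqref{scheme} for $S=(1-a)T$ from $x_0=0$, and output $x_N$.

By \eqref{contraction}, the fixed point $w$ of $S$ satisfies $\|w-z\|\le D$, so $\|w\|\le2D$. By \eqref{anchor-dist}, $\|x_N-w\|\le2D+N\delta$. Therefore $\|Tx_N\|\le\|z\|+\|x_N-z\|\le4D+N\delta$. Now \eqref{anchor-res} and \eqref{harmonic} give
$$\res(x_N)\le\|x_N-Sx_N\|+a\|Tx_N\|\le\frac{42D}{N+3}+3\delta+15\delta\ln\frac{N+2}2 .$$
This proves the assertion for $\delta=0$. For $\delta>0$ we have $D/(N+3)\le D/n+\delta$ and $(N+2)/2\le2D/\delta$. So the right-hand side is at most $42D/n+45\delta+15\delta\ln(2D/\delta)$. It remains to note that $45/\ln2+15<80$.
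\end{proof}

Only countably many spaces occur in the proof of (i): the spaces $\ell_\infty^d$, and the spaces $Z$, which are determined by $L$, $N$ and $m$. Let $X_*$ be their $\ell_2$-sum, with each space repeated countably infinitely often. The Banach space $X_*$ is separable and reflexive.

\begin{corollary}\label{one-space}
The space $X_*$ is $(n,D,\delta,\Gamma(n,D,\delta)/80,p)$-hard for all $n\in\N^*$, $D>0$, $\delta\in[0,D]$ and $p\in(0,1)$.
\end{corollary}
\begin{proof}
Choose a summand that is hard with these parameters. Extend the mappings $T^\tau$ and the oracles by the identity on the other summands. The resolvents are then also the identity on those summands, so the residual of a point equals that of its component in the chosen summand. Any method on $X_*$ yields a method on the chosen summand, which computes the other components of each answer itself.
\end{proof}

\begin{remark}
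The dimension in Theorem~\ref{main-1}(i) must depend on $n$. In a fixed finite-dimensional space and for $\delta>0$, one can query all points of a finite $\delta$-net of the ball of radius $D$. The point with the smallest observed residual has true residual at most $4\delta$.
\end{remark}

\begin{remark}
The logarithm persists for contractions. Let $q<1$ be such that $L=\lfloor\log_4\frac1{2(1-q)}\rfloor\ge8$, and let $\delta>0$ and $D\ge\delta/(1-q)$. By Proposition~\ref{log-hard}, no prescribed number of evaluations guarantees a residual below $(L-7)\delta/24$ for all $q$-contractions of size $D$ in all spaces. Conversely, inexact Picard iteration comes within $2\delta/(1-q)$ of the fixed point. Starting from there, Theorem~\ref{main-1}(ii) gives a residual $O\big(\delta\ln\frac1{1-q}\big)$.
\end{remark}

\subsection{Linear rates for a viscosity iteration with moving anchors}

Let $X$ be a Banach space and $T:X\to X$ a nonexpansive mapping with a fixed point $z$. The main example is $T=J^A_1$ with $z$ a zero of $A$. Let $f:X\to X$ be an $\alpha$-contraction and $x\in X$. For $j\in\N$ put
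$$N_j=2^j\Big\lceil\frac3{1-\alpha}\Big\rceil,\qquad a_j=\frac3{(1-\alpha)(N_j+4)},\qquad S^{(j)}=a_jf+(1-a_j)T .$$
Then $a_j\in(0,1)$, and $S^{(j)}$ is an $\frac{N_j+1}{N_j+4}$-contraction.

Set $u_0=x$, and let $u_{j+1}$ be the result of running \eqref{scheme} for $S^{(j)}$ from $u_j$, with $N=N_j$. This block uses the evaluations of $T$ with numbers $k$ such that $N_j\le k+N_0<N_{j+1}$. The output is updated at the end of each block:
$$y_n=u_j\qquad\text{if }N_j\le n+N_0<N_{j+1}.$$
Each step has the form \eqref{def-VAMe}, with $T$ in place of the resolvent and with $f$ replaced by a convex combination of $f$ and earlier iterates.

\begin{proposition}\label{viscosity}
Let $K_z\ge\max\big\{\|x-z\|,\frac{\|f(z)-z\|}{1-\alpha}\big\}$ and $E\ge0$. Assume that, for every $k$, evaluation number $k$ has an error of norm at most $\frac E{(k+N_0)\ln(k+N_0)}$. Then, for all $n\in\N$,
\begin{equation}\label{linear}
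\|y_n-Ty_n\|\le\frac{660(K_z+E)}{(1-\alpha)(n+N_0)} .
\end{equation}
Hence $\Phi(k)=\big\lceil\frac{660(K_z+E)}{1-\alpha}\big\rceil(k+1)$ is a linear rate of $T$-asymptotic regularity of $(y_n)$. If $X$ is uniformly smooth, then $(y_n)$ converges strongly to a fixed point of $T$.
\end{proposition}
\begin{proof}
Let $w_j$ be the fixed point of $S^{(j)}$. By \eqref{contraction}, $\|w_j-z\|\le K_z$. The errors in block $j$ are at most $E/(N_j\ln N_j)$, and $N_j\ge3$. So \eqref{anchor-dist} gives
\begin{equation}\label{blocks}
\|u_{j+1}-w_j\|\le\frac34\|u_j-w_j\|+\frac E{\ln N_j}.
\end{equation}
Both $\|u_0-w_0\|$ and $\|w_j-w_{j+1}\|$ are at most $2K_z$. By induction, $\|u_j-w_j\|\le8K_z+4E$ for all $j$.

For $u=u_{j+1}$ we obtain $\|u-z\|\le7K_z+4E$, and hence $\|f(u)-Tu\|\le2\|u-z\|+K_z\le15K_z+8E$. By \eqref{anchor-res} and \eqref{harmonic},
$$\|u-Tu\|\le\|u-S^{(j)}u\|+a_j\|f(u)-Tu\|\le\frac{120K_z+75E}{N_j}+\frac{45K_z+24E}{(1-\alpha)N_j}\le\frac{165(K_z+E)}{(1-\alpha)N_j}.$$
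If $N_{j+1}\le n+N_0<N_{j+2}=4N_j$, then $y_n=u$, and \eqref{linear} follows. If $n<N_0$, then $\|y_n-Ty_n\|\le2K_z$ and $(1-\alpha)(n+N_0)\le8$, so \eqref{linear} holds as well.

Xu \cite[Theorem 4.1]{Xu04} proved that, in a uniformly smooth space, the fixed point of $tf+(1-t)T$ converges strongly to a fixed point of $T$ as $t\to0^+$. In that case $(w_j)$ converges. Then \eqref{blocks} yields $\|u_{j+1}-w_{j+1}\|\le\frac34\|u_j-w_j\|+o(1)$, so $(u_j)$ has the same limit.
\end{proof}

\subsection{The error terms that allow linear rates}

The errors in Proposition~\ref{viscosity} need not be summable. The second main result shows that their order cannot be improved, even if the constant in the rate may depend on the operator.

\begin{theorem}\label{main-2}
Let $D>0$ and let $(\delta_n)$ be a nonincreasing sequence in $[0,\infty)$.
\begin{enumerate}
\item[(i)] Assume that $\delta_n=O(1/(n\ln n))$. Then on every Banach space there is a deterministic method whose outputs have a linear rate of $R_1$-asymptotic regularity, for all problems of size $D$ and all oracles with tolerances $(\delta_n)$. The rate depends only on $D$ and $(\delta_n)$.
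\item[(ii)] Assume that $(\delta_n\,n\ln n)_{n\ge1}$ is unbounded. Then for every method on $X_*$ and each kind of problem, there are a problem of size $D$ and an oracle with tolerances $(\delta_n)$ such that, almost surely,
$$\limsup_{n\to\infty}\,n\cdot\res(y_n)=\infty .$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Proposition~\ref{viscosity} with $T=R_1$, $f=0$, $\alpha=0$, $x=0$, $K_z=D$ and $E=\sup_k\delta_k(k+3)\ln(k+3)$.

(ii) Replacing $\delta_n$ by $\min\{\delta_n,D/\sqrt{n+1}\}$ preserves the hypotheses and can only decrease the tolerances. We may therefore assume that $0<\delta_n\le D$ and $\ln(2D/\delta_n)\ge\frac12\ln n$. Choose $n_1<n_2<\cdots$ such that
$$r_j:=\frac{2^{-j}\delta_{n_j}\ln n_j}{160}\ge\frac j{n_j}\qquad\text{for all }j\ge1 .$$
By Theorem~\ref{main-1}(i) and the definition of $X_*$, there are distinct summands $Z_j$ of $X_*$ such that $Z_j$ is $(n_j,2^{-j}D,2^{-j}\delta_{n_j},r_j,2^{-j})$-hard. Draw the corresponding indices $\tau^{(j)}$ independently of each other and of the seed.

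Let $T$ act as $T^{\tau^{(j)}}$ on $Z_j$ and as the identity on the other summands. The mapping on $Z_j$ has a fixed point of norm at most $2^{-j}D$. So $T$ is a well-defined nonexpansive self-mapping of $X_*$, with a fixed point of norm at most $D$. The resolvents of $\Id-T$ also act separately on each summand.

At step $k$, the oracle uses the oracle of $Z_j$ on each summand $Z_j$ with $n_j>k$, and it is exact on all other summands. Its error is at most
$$\sum_{j:\,n_j>k}2^{-j}\delta_{n_j}\le\delta_k .$$

Fix $j$ and regard the indices $\tau^{(i)}$, $i\ne j$, as part of the seed. The components of the answers outside $Z_j$ can then be computed from the seed and the queries. Thus the first $n_j$ steps define a method on $Z_j$. The residual of a point is at least that of its $Z_j$-component, so $\mathbb P(\res(y_{n_j})<r_j)\le2^{-j}$. By the Borel--Cantelli lemma, almost surely $n_j\res(y_{n_j})\ge j$ for all large $j$. By Fubini's theorem, there is a fixed choice of the indices for which this holds for almost every seed.
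\end{proof}

\subsection{Rates in spaces of continuous functions}

Theorem~\ref{main-1} describes the worst case over all norms, and individual spaces can behave better. In $C(K)$, and in particular in $\ell_\infty^d$ and $\ell_\infty$, the answers can be corrected as they arrive by means of McShane's extension formulas \cite{McS34}.

\begin{proposition}\label{CK}
Let $K$ be a compact Hausdorff space, $n\in\N^*$, $D>0$ and $\delta\ge0$. There is a deterministic method on $C(K)$ that satisfies
$$\res(y_n)\le\frac{42D}n+10\delta$$
for all problems of size $D$ and all $\delta$-oracles.
\end{proposition}
\begin{proof}
Let $T=R_1$, and let $z$ be a fixed point of $T$ with $\|z\|\le D$. Run the method of Theorem~\ref{main-1}(ii) with $N=n$, but replace each answer $v_k$ to the query $x_k$ by a corrected value $v_k^*$. Put $v_0^*=v_0$ and, for $k\ge1$,
$$l_k(x)=\max_{j<k}\big(v^*_j-\|x-x_j\|\big),\quad u_k(x)=\min_{j<k}\big(v^*_j+\|x-x_j\|\big),\quad v^*_k=\med\big(l_k(x_k),v_k,u_k(x_k)\big).$$
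We claim that $\|v_i^*-v_j^*\|\le\|x_i-x_j\|$ and $\|v_j^*-Tx_j\|\le\delta$ for all $i,j<n$. Suppose this holds for indices below $k$. Then, for all $x$,
$$l_k(x)\le u_k(x),\qquad l_k(x)\le Tx+\delta,\qquad u_k(x)\ge Tx-\delta .$$
So $v_k^*$ lies between $l_k(x_k)$ and $u_k(x_k)$, and within $\delta$ of $Tx_k$. The claim follows by induction.

The mapping $T^*x=\med(l_n(x),Tx,u_n(x))$ is nonexpansive. It satisfies $\|T^*x-Tx\|\le\delta$ for all $x$, and $T^*x_k=v_k^*$ for $k<n$. The corrected run is therefore a run of \eqref{scheme} without errors for $S=(1-a)T^*$, where $a=3/(n+4)$.

By \eqref{contraction}, the fixed point $w$ of $S$ satisfies $\|w-z\|\le D+\delta/a$, so $\|w\|\le2D+\delta/a$. By \eqref{anchor-dist}, $\|x_n-w\|\le\|w\|$, and hence $\|Tx_n\|\le4D+2\delta/a$. Finally, \eqref{anchor-res} gives
$$\res(x_n)\le\|x_n-Sx_n\|+\delta+a\|Tx_n\|\le\frac{15(2D+\delta/a)}{n+3}+4aD+3\delta\le\frac{42D}n+10\delta .\qedhere$$
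\end{proof}

By Lemma~\ref{chain}, the order $D/n+\delta$ is optimal for the class of spaces $C(K)$ when $\delta\le D$. The correction uses pointwise maxima and minima, which the averaging conditions defining $Y$ do not allow.

\begin{thebibliography}{99}

\bibitem{All18} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Advances in Neural Information Processing Systems 31, 2018.

\bibitem{BenLin72} Y. Benyamini, J. Lindenstrauss, A predual of $\ell_1$ which is not isomorphic to a $C(K)$ space, Israel J. Math. 13 (1972), 246--254.

\bibitem{BraCon26} M. Bravo, J. P. Contreras, Stochastic Halpern iteration in normed spaces and applications to reinforcement learning, Math. Program. (2026).

\bibitem{CheLuo24} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024), no. 387, 1--44.

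\bibitem{ConCom23} J. P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023), 343--374.

\bibitem{DiaGuzMar26} J. Diakonikolas, C. Guzm\'an, D. Mart\'inez-Rubio, Oracle complexity of stochastic fixed-point equations with nonexpansive maps, arXiv:2609.09524, 2026.

\bibitem{DumLeu26} N. Dumitru, L. Leu\c{s}tean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105, 2026.

\bibitem{FirLeu24} P. Firmino, L. Leu\c{s}tean, Quantitative asymptotic regularity of the VAM iteration with error terms for $m$-accretive operators in Banach spaces, arXiv:2402.17947, 2024.

\bibitem{Goe73} K. Goebel, On the minimal displacement of points under Lipschitzian mappings, Pacific J. Math. 45 (1973), 151--163.

\bibitem{Lee26} J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484, 2026.

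\bibitem{McS34} E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837--842.

\bibitem{NemYud83} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{ParRyu22} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning, 2022.

\bibitem{SabSht17} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{WooSre16} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29, 2016.

\bibitem{Xu04} H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279--291.

\bibitem{XuAltAlzChe22} H.-K. Xu, N. Altwaijry, I. Alzughaibi, S. Chebbi, The viscosity approximation method for accretive operators in Banach spaces, J. Nonlinear Var. Anal. 6 (2022), 37--50.

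\bibitem{YanLanHouLiaToh26} L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742, 2026.

\bibitem{YooKimSuhRyu24} T. Yoon, J. Kim, J. J. Suh, E. K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, International Conference on Machine Learning, 2024.

\end{thebibliography}

\end{document}
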